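\documentclass[aoas,preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath}
\RequirePackage[numbers]{natbib}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mE{\mathrm{E}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Finite-variance multi-armed bandit problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Finite-variance multi-armed bandit}

\begin{abstract}
We study the $k$-armed bandit problem, with $k$ fixed, in which all that is
known about the incomes is a bounded interval for their expectations and upper
bounds for their variances. We prove that the minimax risk divided by $N^{1/2}$
has a limit as the horizon $N$ grows. The limit is the minimax risk of a bandit
driven by L\'evy processes, and it is attained by strategies which observe only
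the totals of $O(\log\log N)$ batches. Hence batch processing is asymptotically
free, in the minimax sense, on this whole class. If the variances are known and
a moment of order greater than two is uniformly bounded, the limit is the
Gaussian one. Without such a bound it can be strictly larger. For unit variances
and all sufficiently large $k$ it exceeds $1.088k^{1/2}$, while the Gaussian
limit is below $1.07k^{1/2}$. Strict inequality also holds for two arms when one
variance is sufficiently small relative to the other. For the two-armed bandit
whose two known distributions are mirror images of each other and are assigned
to the arms with equal probabilities, we find the exact largest Bayesian risk
for every gap, variance bound and even horizon. It is attained only by a
two-point distribution.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

This paper deals with the following version of the multi-armed bandit problem.
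At times $n=1,\dots,N$ a controller chooses an action $y_n\in\{1,\dots,k\}$,
$k\ge2$, and obtains an income $\xi_n$. Given the past and $y_n=\ell$, the income
has distribution $P_\ell$ with expectation $m_\ell$. The parameter
$\theta=(P_1,\dots,P_k)$ is unknown, and no parametric form is assumed. For a
vector $D=(D_1,\dots,D_k)$ of nonnegative numbers we put
\begin{gather}\label{a1}
\Theta(D)=\{\theta:\ 0\le m_\ell\le1,\ \ \mathrm{Var}(P_\ell)\le D_\ell,\ \
\ell=1,\dots,k\}.
\end{gather}
We also use the subset $\Theta_0(D)$ on which
\begin{gather}\label{a2}
\mathrm{Var}(P_\ell)=D_\ell,\qquad
\int|x-m_\ell|^{2+\alpha}P_\ell(dx)\le B,\qquad \ell=1,\dots,k.
\end{gather}
Here $\alpha>0$ and $B$ are fixed, and $B$ is so large that the normal
distributions with variances $D_\ell$ satisfy \eqref{a2}.

A strategy $\sigma$ may use the whole observed history and independent
randomization. Its regret is
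\begin{gather}\label{a3}
L_N(\sigma,\theta)=\mE_{\sigma,\theta}\sum_{n=1}^N
\Big(\max_\ell m_\ell-m_{y_n}\Big).
\end{gather}
The Bayesian risk for a prior $\mu$ and the minimax risk on a set $\Theta$ are
\begin{gather}\label{a4}
R_N(\mu)=\inf_\sigma\int L_N(\sigma,\theta)\,\mu(d\theta),\qquad
R^M_N(\Theta)=\inf_\sigma\sup_{\theta\in\Theta}L_N(\sigma,\theta).
\end{gather}
A \emph{batch strategy} divides the horizon into consecutive batches, applies a
single action throughout each batch, and observes only the total income of the
batch. We write $R^M_{N,K}(\Theta)$ for the minimax risk over batch strategies
with at most $K$ batches.

Kolnogorov and Grunev \cite{KG} derived one and the same limiting equation for
exponential and Gaussian two-armed bandits with close expectations. Batch totals
are approximately normal \cite{Koln18}, so they concluded that batch processing
of exponential incomes is asymptotically as good as one-by-one processing. The
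attraction of batch strategies is that they seem to require nothing of the
incomes except a variance. This raises two questions. Is batch processing free
on the whole set $\Theta(D)$? And is the risk on this set given by the Gaussian
bandit?

The answer to the first question is yes. We show that, for fixed $k$ and $D$,
one-by-one processing and processing in $O(\log\log N)$ batches both have minimax
risk $(r^L(D)+o(1))N^{1/2}$, where $r^L(D)$ is the minimax risk of a L\'evy
bandit. The answer to the second question is, in general, no. On $\Theta_0(D)$
the constant is the Gaussian one, $r^G(D)$. But $r^L(D)>r^G(D)$ for equal positive
variances and all sufficiently large $k$, and also for $k=2$ when $D_2/D_1$ is
sufficiently small. The additional risk comes from rare incomes of size
$N^{1/2}$. For two arms with equal variances we do not settle the minimax
comparison. There we solve the symmetric Bayesian problem exactly.

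The order $N^{1/2}$ of the minimax risk goes back to Vogel \cite{Vogel}. Gaussian
limits of bandit problems are established in \cite{KW,FG,Adusumilli,HP}. In
particular, \cite{Adusumilli} shows that the Gaussian bandit gives the optimal
Bayesian risk in local neighbourhoods of a fixed distribution, including
nonparametric ones. For classes defined by a moment bound, the minimax risk is
known up to constant factors \cite{BCL,WS}. In estimation of a mean at high
confidence, a finite variance is enough to attain the Gaussian constant
\cite{Catoni,LV}, so the bandit problem behaves differently. That a number of
batches of order $\log\log N$ is needed for the optimal rate, and suffices up to
logarithmic factors, is shown in \cite{PRCS,GHRZ}. Bandits driven by Poisson and
L\'evy processes are studied in \cite{PS,KM,CS}, and Poisson limits for Bernoulli
incomes with rare successes in \cite{Poisson}.

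The paper is arranged as follows. In Section~\ref{sym} we find the least
favourable distribution for the symmetric two-armed bandit. In Section~\ref{lim}
we introduce the L\'evy bandit and show that it describes close expectations. In
Section~\ref{batch} we remove the closeness assumption and prove the limit
theorem. Section~\ref{est} gives upper estimates for the Gaussian bandit, and
Section~\ref{comp} compares the two limits.

\section{Symmetric two-armed bandit}\label{sym}

In this section $k=2$ and $D>0$ is a number. Let $P$ be a distribution with
expectation $d>0$ and variance at most $D$, and let $Q$ be its image under
$x\mapsto-x$. The prior $\mu$ gives probability $1/2$ to each of $(P,Q)$ and
$(Q,P)$. Adding a common constant to all incomes changes nothing, so the
expectations need not be centred at zero.

\begin{theorem}\label{T1}
Let $N\ge2$ be even and $p=d^2/(d^2+D)$. Then
\begin{gather}\label{b1}
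R_N(\mu)\le d\,\frac{1-(1-p)^N}{p}.
\end{gather}
Equality holds if and only if $P$ has mass $1-p$ at $0$ and mass $p$ at $d/p$.
\end{theorem}

For $N=2$ this is a case of Nishiyama's bound for the total variation distance
\cite{Nishiyama}. The proof below starts from a known Fourier representation of
the minimum of two numbers (see, e.g., \cite{VZ}).

\begin{proof}
Change the sign of every income obtained from the second action. Whatever the
strategy, the resulting observations are independent, with distribution $P$
under the first parameter and $Q$ under the second. A wrong action costs $2d$.
After $n$ observations its smallest probability is $A_n/2$, where
$A_n=\int\min(dP^n,dQ^n)$. Thus $R_N(\mu)=d\sum_{n=0}^{N-1}A_n$.

Put $\bar P=(P+Q)/2$ and write $dP=(1+\rho)\,d\bar P$, $dQ=(1-\rho)\,d\bar P$. The
function $\rho$ can be taken odd. Where $|\rho|<1$ let
$\lambda=\log\frac{1+\rho}{1-\rho}$, and elsewhere let $\lambda=0$. Let $U$ be a
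Cauchy variable with $\mE e^{iUs}=e^{-|s|/2}$. For positive $a,b$ we have
\begin{gather}\label{b2}
\min(a,b)=(ab)^{1/2}\,\mE\, e^{iU\log(a/b)}.
\end{gather}
We apply this to the densities of $P^n$ and $Q^n$. Since $\lambda$ is odd and
$\bar P$ is symmetric, we obtain $A_n=\mE(1-g(U))^n$, where
\begin{gather*}
g(u)=\int\psi_u\,d\bar P>0,\qquad \psi_u=1-(1-\rho^2)^{1/2}\cos(u\lambda).
\end{gather*}
Therefore
\begin{gather}\label{b3}
R_N(\mu)=d\,\mE\,\frac{1-(1-g(U))^N}{g(U)}.
\end{gather}

The main step is the identity
\begin{gather}\label{b4}
\mE\,\psi_U^{-1}=\rho^{-2},\qquad 0<|\rho|\le1.
\end{gather}
It is trivial for $|\rho|=1$. Otherwise put $a=e^{-|\lambda|/2}$. Then
$|\rho|=(1-a^2)/(1+a^2)$ and $(1-\rho^2)^{1/2}=2a/(1+a^2)$, so the series for the
Poisson kernel gives
\begin{gather*}
\frac{|\rho|}{\psi_u}=\frac{1-a^2}{1-2a\cos(u\lambda)+a^2}
=\sum_{j=-\infty}^\infty a^{|j|}e^{iju\lambda}.
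\end{gather*}
At $u=U$ the right-hand side has expectation $\sum_ja^{2|j|}=1/|\rho|$. This
proves \eqref{b4}.

Let $J=\int\rho^2d\bar P$. Two applications of the Cauchy--Schwarz inequality give
\begin{gather}\label{b5}
J^2\le g(u)\int_{\rho\ne0}\frac{\rho^4}{\psi_u}\,d\bar P,\qquad
d^2=\Big(\int x\rho(x)\,\bar P(dx)\Big)^2\le(d^2+D)J.
\end{gather}
By \eqref{b4} and \eqref{b5},
\begin{gather}\label{b6}
\mE\,g(U)^{-1}\le J^{-1}\le p^{-1}.
\end{gather}

Since $N$ is even, the function $1-(1-g)^N$ is strictly concave on the real line.
It vanishes at zero, so its tangent $b_0+b_1g$ at $g=p$ has $b_0>0$. From
\eqref{b3} and \eqref{b6} we get
\begin{gather*}
R_N(\mu)\le d\big(b_1+b_0\,\mE\,g(U)^{-1}\big)\le d\,(b_1+b_0/p),
\end{gather*}
which is \eqref{b1}.

The stated two-point distribution has expectation $d$, variance $D$ and
$A_n=(1-p)^n$, so it gives equality. Conversely, equality forces $g(U)=p$ almost
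surely and $J=p$. The continuous function $g$ is then constant. Hence $\lambda=0$,
that is, $\rho\in\{0,\pm1\}$ almost everywhere. Equality in the second part of
\eqref{b5} gives $\rho(x)=px/d$. These facts determine $P$.
\end{proof}

Now let $D=1$, $d=vN^{-1/2}$ and $N\to\infty$. The largest risk, divided by
$N^{1/2}$, tends to
\begin{gather}\label{b7}
(1-e^{-v^2})/v.
\end{gather}
For normal $P$ with unit variance, the limit is
\begin{gather}\label{b8}
2v\int_0^1\Phi(-vt^{1/2})\,dt=v\,\mE\,\frac{1-e^{-g}}{g},\qquad
g=\frac{v^2(1+4U^2)}2,
\end{gather}
where $\Phi$ is the standard normal distribution function and the equality again
follows from \eqref{b2}. Here $\mE g^{-1}=v^{-2}$ and $g$ is not constant. The
tangent to $1-e^{-g}$ at $v^2$ therefore shows that \eqref{b8} is strictly smaller
than \eqref{b7} for \emph{every} $v>0$. The maxima over $v$ are approximately
$0.530$ and $0.638$. The first of these numbers is familiar from the symmetric
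Bernoulli bandit \cite{KK}.

\section{A limiting description}\label{lim}

We return to general $k$ and $D=(D_1,\dots,D_k)$. By Kolmogorov's formula, the
centred L\'evy processes $\zeta$ with finite variance are given by
\begin{gather}\label{c1}
\mE e^{iu\zeta(t)}=\exp\Big(t\int\kappa(u,x)\,G(dx)\Big),\qquad
\kappa(u,x)=\frac{e^{iux}-1-iux}{x^2}.
\end{gather}
Here $\kappa(u,0)=-u^2/2$ and $G$ is any finite measure; its mass is
$\mE\zeta(1)^2$. Brownian motions correspond to measures concentrated at zero.

The \emph{L\'evy bandit with $n$ steps} is the problem in which action $\ell$
yields independent copies of $v_\ell/n+\zeta_\ell(1/n)$. The unknowns are the
numbers $v_\ell\in[-c,c]$ and the measures $G_\ell$, each of mass at most $D_\ell$.
If action $\ell$ is used $\nu_\ell$ times, the regret is
\begin{gather}\label{c2}
n^{-1}\sum_{\ell=1}^k\Big(\max_jv_j-v_\ell\Big)\mE\nu_\ell.
\end{gather}
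We denote the minimax risk by $r_n^L(D,c)$. If each $\zeta_\ell$ is known to be a
Brownian motion with variance $D_\ell$, we get the Gaussian bandit, with minimax
risk $r_n^G(D,c)$.

We treat the two cases together and omit the superscript. A distribution is
called \emph{admissible} for action $\ell$ if its variance is at most $D_\ell$
(case $L$), or if it satisfies \eqref{a2} (case $G$).

\begin{lemma}\label{L1}
Fix $n$, $c$ and $\gamma>0$. There are batch strategies $\sigma_{N,m}$ with at most
$n$ batches such that
\begin{gather*}
\limsup_{N\to\infty}\ \sup_{m,\theta}\ N^{-1/2}L_N(\sigma_{N,m},\theta)
\le(1+\gamma)\big(r_n(D,c)+\gamma\big).
\end{gather*}
The supremum is over all real $m$ and all $\theta$ with admissible components and
$|m_\ell-m|\le cN^{-1/2}$ for every $\ell$.
\end{lemma}

\begin{proof}
Take an $n$-step strategy $\sigma$ whose largest regret \eqref{c2} is at most
$r_n(D,c)+\gamma$. We use batches of size $M=\lceil N/n\rceil$, cut at time $N$,
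and let $\sigma$ choose the action for each batch. When a batch with action $\ell$
has total $X$, we report to $\sigma$ the observation
\begin{gather}\label{c3}
\frac1{1+\gamma}\Big(\frac{N^{1/2}(X-Mm)}{nM}+Z\Big).
\end{gather}
Here $Z$ is an independent centred normal variable with variance
$((1+\gamma)^2-1)D_\ell/n$.

Consider any sequence of pairs $(m,\theta)$ indexed by $N$, and put
$v_\ell=N^{1/2}(m_\ell-m)$. It is enough to show that every subsequence has a
further subsequence along which the bound holds. For $\xi$ distributed as
$P_\ell$, let
\begin{gather*}
G_{\ell,N}(dx)=Nx^2\Pr\big(N^{-1/2}(\xi-m_\ell)\in dx\big).
\end{gather*}
This measure has mass at most $D_\ell$, and the characteristic function of
$N^{-1/2}(X-Mm_\ell)$ equals
\begin{gather*}
\Big(1+N^{-1}\int\kappa(u,x)\,G_{\ell,N}(dx)\Big)^M.
\end{gather*}
Pass to a subsequence along which $G_{\ell,N}\to G_\ell$ vaguely for all $\ell$. The
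function $\kappa(u,\cdot)$ is continuous and vanishes at infinity, and $nM/N\to1$.
Hence $N^{1/2}(X-Mm_\ell)/(nM)$ converges in distribution to $\zeta_\ell(1/n)$,
where $\zeta_\ell$ corresponds to $G_\ell$. In case $G$, condition \eqref{a2}
implies that $G_\ell$ is the mass $D_\ell$ at zero.

If $D_\ell>0$, adding $Z$ makes the densities converge pointwise, so the
convergence holds in total variation. If $D_\ell=0$, all these centred variables
vanish. Thus \eqref{c3} is within $o(1)$ in total variation of
\begin{gather*}
\frac{v_\ell}{(1+\gamma)n}+\frac{\zeta_\ell(1/n)+Z}{1+\gamma}.
\end{gather*}
By the choice of the variance of $Z$, this is an observation of the $n$-step
problem with parameters $v_\ell/(1+\gamma)\in[-c,c]$.

Only $n$ observations are used, so the expectations $\mE\nu_\ell$ in the two
problems differ by $o(1)$. Finally, $N^{-1/2}L_N$ is at most $nM/N$ times
\eqref{c2}, and dividing all $v_\ell$ by $1+\gamma$ divides the gaps by $1+\gamma$.
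The lemma follows.
\end{proof}

The $N$-step limiting problem is itself a problem with close expectations. Indeed,
the incomes
\begin{gather}\label{c4}
\xi=\tfrac12+N^{1/2}\big(v_\ell/N+\zeta_\ell(1/N)\big)
\end{gather}
are admissible and have expectations $\frac12+v_\ell N^{-1/2}$. Their regret is
$N^{1/2}$ times \eqref{c2} with $n=N$. Lemma~\ref{L1} therefore gives
$\limsup_Nr_N(D,c)\le r_n(D,c)$ for every $n$. So the first limit in
\begin{gather}\label{c5}
r(D,c)=\lim_{n\to\infty}r_n(D,c)=\inf_nr_n(D,c),\qquad
r(D)=\lim_{c\to\infty}r(D,c)
\end{gather}
exists, and the second exists by monotonicity. We call $r^L(D)$ and $r^G(D)$ the
minimax risks of the L\'evy and Gaussian bandits. Clearly $r^G(D)\le r^L(D)$.

\section{Batch processing}\label{batch}

\begin{theorem}\label{T2}
Fix $k$ and $D$, and let $K_N\ge23k\log\log N$. Then $r^L(D)$ is finite and
\begin{gather}
\lim_{N\to\infty}\frac{R^M_N(\Theta(D))}{N^{1/2}}
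=\lim_{N\to\infty}\frac{R^M_{N,K_N}(\Theta(D))}{N^{1/2}}=r^L(D),\label{d1}\\
\lim_{N\to\infty}\frac{R^M_N(\Theta_0(D))}{N^{1/2}}
=\lim_{N\to\infty}\frac{R^M_{N,K_N}(\Theta_0(D))}{N^{1/2}}=r^G(D).\label{d2}
\end{gather}
Moreover, $r(D,c)\to r(D)$ as $c\to\infty$, uniformly on bounded sets of $D$.
\end{theorem}

To reach the domain of close expectations we combine two standard devices. These
are the median of means, as in \cite{BCL}, and elimination on a doubly exponential
grid, as in \cite{PRCS,GHRZ}.

\begin{proof}
Let $\Theta$ be $\Theta(D)$ in case $L$ and $\Theta_0(D)$ in case $G$. For
$N\ge4c^2$ the parameters defined by \eqref{c4} belong to $\Theta$. Hence
$R^M_N(\Theta)\ge N^{1/2}r_N(D,c)$, and
\begin{gather}\label{d3}
\liminf_{N\to\infty}N^{-1/2}R^M_N(\Theta)\ge r(D).
\end{gather}
As $R^M_N\le R^M_{N,K}$, it remains to construct a batch strategy. Below, $C$
denotes constants depending only on $k$ and on an upper bound for $\max D_\ell$.

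\emph{Initial stages.} Fix a small $\eps>0$. Define $t_1<\dots<t_s=\eps$ by
$t_{i+1}=t_i^{7/8}$, where $s$ is the least integer for which $t_1\le N^{-3/4}$.
For large $N$,
\begin{gather*}
Nt_1>N^{1/7},\qquad s\le2+\frac{\log\log N}{\log(8/7)},\qquad
\sum_{i=1}^st_i^{1/8}\le\omega(\eps):=\sum_{j\ge0}\eps^{(8/7)^j/8}.
\end{gather*}
Note that $\omega(\eps)\to0$ as $\eps\to0$. Put $\beta_i=t_i^{-3/4}$.

At first all actions are active. At stage $i$ each active action is applied to
three batches of size $\lceil Nt_i\rceil$, and its expectation is estimated by the
median of the three batch averages. An action is dropped if its estimate is more
than $2\beta_iN^{-1/2}$ below the largest estimate. For small $\eps$ these stages
take fewer than $N$ steps.

Let $e_i$ be $N^{1/2}$ times the largest estimation error at stage $i$. The error
of a median can exceed a given level only if the errors of two averages do. By
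Chebyshev's inequality, $\Pr(e_i>x)\le Ct_i^{-2}x^{-4}$. Therefore
\begin{gather}\label{d4}
\mE e_i\le Ct_i^{-1/2}\le C\beta_i,\qquad
\mE\big(e_i\one\{e_i>\beta_i\}\big)\le Ct_i^{-2}\beta_i^{-3}=Ct_i^{1/4}.
\end{gather}

At stage $i$ the best active expectation can decrease only if $e_i>\beta_i$, and
then by at most $2e_iN^{-1/2}$. By \eqref{d4}, these decreases contribute at most
$C\omega(\eps)N^{1/2}$ to the regret over the whole horizon. From now on we measure
losses from the best active action.

The first stage loses at most $CNt_1\le CN^{1/4}$. After stage $i$ the active
expectations differ by at most $2(\beta_i+e_i)N^{-1/2}$. So the expected loss at
stage $i+1$ is at most $Ct_{i+1}\beta_iN^{1/2}=Ct_i^{1/8}N^{1/2}$.

\emph{Main stage.} Let $m$ be the largest estimate at stage $s$, and let
$c=3\beta_s=3\eps^{-3/4}$. For the remaining time we run the strategy
$\sigma_{N,m}$ of Lemma~\ref{L1}. When it calls for a dropped action $\ell$, we
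apply an active action instead. In that case we report a total generated from
independent normal incomes with expectation $m-cN^{-1/2}$ and variance $D_\ell$.

Suppose $e_s\le\beta_s$. Then all active expectations are within $cN^{-1/2}$ of $m$.
So Lemma~\ref{L1} applies, conditionally on the initial stages, to the problem
which $\sigma_{N,m}$ faces. The best expectation in that problem is the best
active one. Neither the substitutions nor the shorter horizon increases the loss.
If instead $e_s>\beta_s$, the loss is at most $4e_sN^{1/2}$, and \eqref{d4} bounds
its contribution.

The strategy uses at most $3ks+n$ batches. Since $3/\log(8/7)<23$, this is at most
$K_N$ for large $N$. Letting $N\to\infty$, then $\gamma\to0$ and $n\to\infty$, we
find
\begin{gather}\label{d5}
\limsup_{N\to\infty}N^{-1/2}R^M_{N,K_N}(\Theta)\le r(D,3\eps^{-3/4})+C\omega(\eps).
\end{gather}
Comparing \eqref{d3} with \eqref{d5} proves finiteness and uniform convergence,
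because $r(D,c)\le2c$. Letting $\eps\to0$ proves \eqref{d1} and \eqref{d2}.
\end{proof}

The limit \eqref{d1} does not change if the variances are known to be exactly
$D_\ell$. To see this, add to each income in \eqref{c4} an independent symmetric
term which supplies the missing variance and is nonzero with probability at most
$N^{-3}$. This changes the regret of any strategy by at most $1/N$. Thus any
difference between \eqref{d1} and \eqref{d2} is due to the moment bound alone.

\section{Estimates for the Gaussian bandit}\label{est}

It is convenient to work in continuous time. Let action $\ell$, used for a total
time $t$, yield $S_\ell(t)=v_\ell t+D_\ell^{1/2}W_\ell(t)$, where the $W_\ell$ are
independent standard Brownian motions. We consider rules on the horizon $1$ which
switch actions at stopping times, almost surely finitely often.

The largest regret of such a rule over $|v_\ell|\le c$ is an upper bound for
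$r^G(D,c)$. Indeed, an $n$-step controller can run the rule on stored observations,
as is done in problems with delay \cite{JGS}. Whenever the rule needs the path
$S_\ell$ on a new interval of length $1/n$, the controller makes one step with
action $\ell$. It fills in the path by an independent Brownian bridge, whose law
does not depend on $v_\ell$. If the rule uses action $\ell$ for time $\tau_\ell$,
this requires $\lceil n\tau_\ell\rceil$ steps, hence at least $n$ steps in all. The
controller stops after $n$ of them, and its regret exceeds that of the rule by at
most $2ck/n$.

\begin{lemma}\label{L2}
If $k=2$, then $r^G(1,\delta)<0.39$ for all sufficiently small $\delta\ge0$.
\end{lemma}

\begin{proof}
First suppose that $v_2$ is known, and put $v=v_1-v_2$, $h=0.385$. Use the first
action until the time $\tau$ at which $S_1(t)-v_2t$ reaches $-h$, and then use the
second action. If $v\le0$, Wald's identity bounds the regret $|v|\mE\min(\tau,1)$
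by $h$. If $v>0$, the regret is
\begin{gather*}
v\,\mE(1-\tau)^+\le v\,\mE e^{-\tau}=ve^{-h(v+(v^2+2)^{1/2})}
\le\frac{e^{-h}}{eh(1+2^{-1/2})}<0.381,
\end{gather*}
where we used $(v^2+2)^{1/2}\ge1+2^{-1/2}v$.

If $v_2$ is unknown, first use the second action for time $t$. Then follow the
above rule with $S_2(t)/t$ in place of $v_2$ until the horizon ends. Replacing $v_2$
by its estimate changes the loss per unit time by at most the estimation error. So
the regret is at most $h+2ct+(\delta/t)^{1/2}$. By the uniform convergence in
Theorem~\ref{T2}, it is enough to choose $c$ large, then $t$ small, and then
$\delta$ small.
\end{proof}

\begin{lemma}\label{L3}
For all sufficiently large $k$ we have $r^G(1,\dots,1)<1.07k^{1/2}$.
\end{lemma}

The rule used below is a discretized form of choosing the largest ratio
$(S_\ell(t)+\frac12)/t$. Regularized greedy rules are studied for Bernoulli incomes
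in \cite{ZLW}. Tracking the lowest index of the best action is standard in minimax
analysis \cite[Ch.~9]{LS}. To obtain a small enough constant we need, in addition,
the estimate \eqref{e3}.

\begin{proof}
Put $H=k-1$ and rescale time so that the horizon is $H$. This multiplies regrets
by $H^{1/2}$ and changes the value of $c$. So it suffices to obtain regret at most
$1.07H$ for all $k$ beyond a threshold which does not depend on $c$.

\emph{The rule.} Fix $0<\eta<1$. In round $j=0,1,\dots$ the actions are taken in
turn. Action $\ell$ is continued up to the first value $t$ of its total time at
which
\begin{gather*}
S_\ell(t)+\tfrac12\le(c-j\eta)\,t.
\end{gather*}
The rule stops when the horizon is exhausted.

For the analysis, label the actions $0,\dots,H$ so that $v_0$ is the largest
expectation. Put $z_j=v_0-c+j\eta$, so that $z_0\le0$, and define
\begin{gather*}
T_\ell(z)=\inf\{t:\ \tfrac12+W_\ell(t)\le(v_0-v_\ell-z)t\},\qquad
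T(z)=\sum_{\ell=1}^HT_\ell(z).
\end{gather*}
These times are nondecreasing in $z$ and may be infinite. Round $j$ continues action
$\ell$ up to $T_\ell(z_j)$.

Let $Z=\sup_{t>0}(-W_0(t)-\frac12)/t$. Then $\Pr(Z>z)=e^{-z}$ for $z\ge0$, and $Z$ is
independent of the process $T$. Let $Z'$ be the first $z_j$ greater than $Z$, so
that $Z'\le Z+\eta$. Since $T_0(Z')=\infty$, there are finitely many rounds, and the
value $z^*$ of $z_j$ in the last round is at most $Z'$.

Let $\tau_\ell$ be the time spent on action $\ell$, and let
$\tau=\sum_{\ell\ge1}\tau_\ell$. Then $\tau\le\min(H,T(z^*))$. As
$\tau_\ell\le T_\ell(z^*)$, we have
$v_0\tau_\ell-S_\ell(\tau_\ell)\le\frac12+z^*\tau_\ell$. Given the other paths,
$\tau_\ell$ is a bounded stopping time for $W_\ell$. Wald's identity now bounds the
regret by
\begin{gather}\label{e1}
H/2+\mE(z^*\tau).
\end{gather}

\emph{Comparison of two levels.} For $x>0$, real $b$ and $s\ge-b^2/2$, the time
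$\chi$ at which $x+W(t)-bt$ first reaches zero satisfies
\begin{gather}\label{e2}
\mE\big(e^{-s\chi};\chi<\infty\big)=\exp\big(x(b-(b^2+2s)^{1/2})\big).
\end{gather}
We use this to show that, for every $z$ and every $w\ge\eta$,
\begin{gather}\label{e3}
\Pr\Big(T(z+w)<H,\ \ T(z)>\frac{H}{1+2w}+\eta H\Big)\le e^{-\eta^5H/4}.
\end{gather}

Fix $\ell\ge1$ and put
\begin{gather*}
b=v_0-v_\ell-z-w,\quad \beta=(1+2w)^{-2},\quad s=\eta^4/2,\quad
q=(b^2+2s\beta)^{1/2}.
\end{gather*}
At time $T_\ell(z)$ the process $\frac12+W_\ell(t)-bt$ equals $wT_\ell(z)$. The strong
Markov property and two applications of \eqref{e2} give
\begin{gather*}
\mE\big(e^{sT_\ell(z)-s\beta T_\ell(z+w)};\,T_\ell(z+w)<\infty\big)\\
=\mE\big(e^{(s-s\beta+w(b-q))T_\ell(z)};\,T_\ell(z)<\infty\big)
=\exp\Big(\frac{b+w-((q+w)^2-2s)^{1/2}}2\Big).
\end{gather*}
The second application is valid because $2s\le w^2$. We have
$b\le(q^2-2s\beta)^{1/2}\le q-s\beta/q$, and $(1-u)^{1/2}\ge1-u/2-u^2/2$ on $[0,1]$.
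So the exponent is at most
\begin{gather*}
\frac s2\Big(\frac1{q+w}-\frac\beta q\Big)+\frac{s^2}{w^3}
\le\frac{s(1-\beta^{1/2})^2}{2w}+\frac{s^2}{w^3}=2sw\beta+\frac{s^2}{w^3},
\end{gather*}
where the Cauchy--Schwarz inequality was used. This bound does not depend on
$v_\ell$.

On the event in \eqref{e3} we have $T(z)-\beta T(z+w)>(2w\beta+\eta)H$. By
independence and Markov's inequality, its probability is at most
$\exp(H(s^2/w^3-s\eta))$. This gives \eqref{e3}.

\emph{Reduction to one variable.} Fix $A>1$. Let $\Omega$ be the event that the
event in \eqref{e3} occurs for no pair of grid points $0<z<z+w<A$. Then
\begin{gather*}
\Pr(\Omega^c)\le(A/\eta+1)^2e^{-\eta^5H/4}.
\end{gather*}
Let $y$ be the first $z_j$ for which $T(z_j)\ge H$ or $z_j\ge A$. It is independent
of $Z$. For $z\ge0$ put
\begin{gather*}
f_y(z)=\frac{\min(z,y^+)}{1+2(y-z)^+}.
\end{gather*}
There are three cases.
\begin{itemize}
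\item If $Z'\ge y$ and $y<A$, then $T(y)\ge H$. Hence $z^*\le y$ and
$z^*\tau\le Hy^+=Hf_y(Z')$.
\item If $Z'\ge y\ge A$, we use $z^*\tau\le HZ'$.
\item If $Z'<y$, then $0<Z'\le y-\eta<A$ and $T(y-\eta)<H$. Hence
$z^*\tau\le Z'T(Z')\le AH$. On $\Omega$ we have, moreover,
\begin{gather*}
Z'T(Z')\le HZ'\Big(\frac1{1+2(y-\eta-Z')}+\eta\Big)\le H\big(f_y(Z')+3A\eta\big).
\end{gather*}
\end{itemize}
Since $y<A+1$, the function $f_y$ is Lipschitz with constant $2A+3$. So in all cases
\begin{gather*}
z^*\tau/H\le f_y(Z)+(5A+3)\eta+(Z+1)\one\{Z+1\ge A\}+A\one_{\Omega^c}.
\end{gather*}
Choose $A$ large, then $\eta$ small, and then $H$ large. The expectations of the
last three terms become arbitrarily small, uniformly in $c$ and in the $v_\ell$. In
view of \eqref{e1} and the independence of $y$ and $Z$, it remains to check that,
for every fixed $y>0$,
\begin{gather}\label{e4}
\mE f_y(Z)=ye^{-y}+\int_0^y\frac{ze^{-z}\,dz}{1+2(y-z)}\le0.568.
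\end{gather}

\emph{The numerical bound.} For $u\ge0$ we have $(3-u)e^u\le3+3u$. For $u\le2$ this
follows from $(3-u)e^u\le3+2u+u^2/2$, and for $u\ge2$ from $(3-u)e^u\le e^2$.
Equivalently, $(1+u)^{-1}\le\frac14+\frac34e^{-u}$. Substituting this in \eqref{e4}
and integrating, we get
\begin{gather*}
\mE f_y(Z)\le\tfrac14+F(e^{-y}),\qquad F(p)=-\tfrac32\,p\log p-p+\tfrac34\,p^2.
\end{gather*}
The function $F$ is concave on $(0,1]$, with $F(0.24)<0.317$ and
$|F'(0.24)|<0.001$. Hence $F<0.318$, and \eqref{e4} follows.
\end{proof}

\section{Comparison with Gaussian multi-armed bandit}\label{comp}

\begin{theorem}\label{T3}
\emph{(i)} Let $D=(1,\dots,1)$. For every $k\ge2$,
\begin{gather}\label{f1}
r^L(D)\ge\Big(\frac{32}{27}\Big)^{1/2}\frac{(k-1)^{3/2}}k.
\end{gather}
For all sufficiently large $k$,
\begin{gather*}
r^G(D)<1.07\,k^{1/2}<1.088\,k^{1/2}<r^L(D).
\end{gather*}
\emph{(ii)} Let $k=2$ and $D=(1,\delta)$. For all sufficiently small $\delta\ge0$,
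\begin{gather*}
r^G(D)<0.39<0.40<r^L(D).
\end{gather*}
\end{theorem}

Rare large incomes are the usual tool for lower bounds under moment conditions
\cite{BCL}. We use the extremal pair of Theorem~\ref{T1}. In it, good and bad actions
produce large incomes at the same rate, so that waiting for one gives no
information.

\begin{proof}
The upper bounds are Lemmas~\ref{L2} and~\ref{L3}. By Theorem~\ref{T2}, the lower
bounds will follow from estimates of Bayesian risks for priors on $\Theta(D)$. In
these estimates we condition on the randomization, so the strategy is
deterministic.

(i) Let $x^2=2(k-1)/3$. Let $B_1,\dots,B_N$ be independent Bernoulli variables with
success probability $x^2/N$. One action, chosen uniformly and independently, is
good. At time $n$ the good action yields $\frac12+B_nN^{1/2}/x$, and any other
action yields $\frac12-B_nN^{1/2}/x$. The expectations are $\frac12\pm xN^{-1/2}$ and
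the variances are at most $1$. So these parameters lie in $\Theta(D)$ for large $N$.

Fix $B_1,\dots,B_n$, with $j$ successes among them. Run the strategy as if all
actions were bad. The actions used at the $j$ successes and at time $n+1$ form a set
of at most $j+1$ elements. If the good action is outside this set, the true run
makes the same choices up to time $n+1$, and its choice at that time is bad. Thus
the probability of a good choice at time $n+1$ is at most $(1+nx^2/N)/k$. Summing
over $n=0,\dots,N-1$, we obtain
\begin{gather*}
N^{-1/2}R_N(\mu)\ge2x\Big(\frac{k-1}k-\frac{x^2}{2k}\Big)
=\Big(\frac{32}{27}\Big)^{1/2}\frac{(k-1)^{3/2}}k.
\end{gather*}
This proves \eqref{f1}. It remains to note that $(32/27)^{1/2}>1.0886$.

(ii) Now let the $B_n$ have success probability $4/N$. The second action always
yields $\frac12$. The first yields
\begin{gather*}
\tfrac12-\tfrac23N^{-1/2}\pm\tfrac12N^{1/2}B_n,
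\end{gather*}
where the sign is chosen once and is positive with probability $1/3$. Then
$N^{1/2}(m_1-m_2)$ equals $4/3$ or $-8/3$, and the variance is at most $1$.

Until a success occurs on the first action, the observations carry no information
about the sign. Up to that moment the strategy follows a fixed schedule. Suppose that
the schedule contains $tN$ uses of the first action. Each step made before a success
has been observed has expected loss $\frac{16}9N^{-1/2}$ on the first action and
$\frac49N^{-1/2}$ on the second. Hence
\begin{gather*}
N^{-1/2}\int L_N(\sigma,\theta)\,\mu(d\theta)
\ge\frac{16}{9N}\sum_{j=0}^{tN-1}\Big(1-\frac4N\Big)^j
+\frac49(1-t)\Big(1-\frac4N\Big)^{tN}\\
=\frac49\Big(1-t\Big(1-\frac4N\Big)^{tN}\Big)
\ge\frac49\big(1-te^{-4t}\big)\ge\frac49\Big(1-\frac1{4e}\Big)>0.403.
\end{gather*}
The theorem is proved.
\end{proof}

We have not determined the values $r^L(D)$, nor explicit thresholds for $k$ and
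$\delta$ in Theorem~\ref{T3}. For two arms with unit variances, \eqref{b7} with
$v=1.12$ gives $r^L(1,1)>0.638$, while numerical calculations give
$r^G(1,1)\approx0.637$ \cite{Koln18}. This suggests strict inequality in that case
too, but does not prove it.

Thus the conclusion of \cite{KG} extends, for the minimax risk, to all incomes with
bounded expectations and variances: batch processing costs nothing in the limit.
The Gaussian description holds under condition \eqref{a2}. Without it the hardest
distributions may depend on the horizon, their batch totals need not be close to
normal, and in the cases of Theorem~\ref{T3} no strategy attains the Gaussian risk.

\end{document}
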